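# The energy drift of the rank-adaptive integrator for dynamical low-rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accumulation of energy errors in the rank-adaptive integrator of Ceruti, Kusch and Lubich is studied for Schrödinger equations and Hamiltonian systems in complex form, with exactly solved substeps. The known estimate allows an error of order $n\vartheta$ after $n$ steps with truncation tolerance $\vartheta$. It is shown that for matrices and a bounded, Lipschitz continuous vector field, the energy error at time $t$ is $O((1+t)\sqrt r\,\vartheta)$, where $r$ is the largest rank used. This bound is independent of the number of steps and needs no assumption on singular values or on the normal component of the vector field. For small stepsizes and tolerances, linear Schrödinger equations attain it within a constant factor, up to times of order $1/(\sqrt r\,\vartheta)$. The bound does not carry over to Tucker tensors. For tensors of order three, stepsize $h\to0$ and $\vartheta\le h$, the energy error on bounded time intervals is $O(\vartheta)$, uniformly for given bounds on the vector field, its Lipschitz constant and the ranks, if and only if $\vartheta=O(h^2)$.

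**Keywords** dynamical low-rank approximation · rank truncation · energy conservation · modified energy · lower bounds

## 1 Introduction

In [5], Ceruti, Kusch and Lubich introduced a rank-adaptive integrator that makes a Galerkin step in augmented bases and then truncates to a tolerance $\vartheta$. They proved that, for Schrödinger equations and Hamiltonian systems, one step changes the energy by at most a multiple of $\vartheta$. After $n$ steps this gives a multiple of $n\vartheta$, which is also the contribution of truncation to their error bound for the solution. With a tolerance $\vartheta=\theta h$ proportional to the stepsize, this estimate does not tend to zero with $h$. Here we ask how the energy errors actually accumulate. For matrices they accumulate with the elapsed time and not with the number of steps. For tensors the number of steps can matter.

The per-step estimate has been extended to tree tensor networks by Ceruti, Lubich & Sulz [6] and to a second-order method in [4]. Galerkin integrators of higher order are studied by Hauck, Kusch & Schotthöfer [10]. We know of no earlier bound that improves on summing the per-step estimate for general Hamiltonians. Hu & Yu [11] show that truncation preserves bounds on certain energies whose operators act on one matrix factor at a time. Other work changes the method: projector splitting conserves the energy of Schrödinger equations at fixed rank [8], and Ghadimi et al. [7] correct the truncated state to restore expectation values. We leave the algorithm of [5] unchanged.

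In Section 2 we prove for the matrix integrator, with exactly solved Galerkin steps, that
$$
|H(Y_n)-H(Y_0)|\le(3+6Lt_n)\,B\sqrt r\,\vartheta .
$$
Here $B$ and $L$ are a bound and a Lipschitz constant of $\nabla H$, and $r$ bounds the ranks. The proof uses two modified energies that truncation does not change at all. Along the Galerkin steps, one of them is almost increasing and the other almost decreasing.

In Section 3 we construct linear Schrödinger equations with $B=L=1$ whose numerical energy drifts by at least a fixed multiple of $\sqrt r\,\vartheta\,t_n$. The construction needs a small stepsize $h\le2\pi/r$, and that $\sqrt r\,\vartheta/h$ and $\sqrt r\,\vartheta t_n$ are below a fixed constant. It shows that none of the three factors can be improved.

In Section 4 we turn to the Tucker tensor integrator of [5], again with exact substeps and with constants depending on $B$, $L$ and $r$:

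- For $hL\le1$, the energy error on bounded time intervals is $O((1+\vartheta/h^2)\,\vartheta)$.
- For $Ch^2\le\vartheta\le h$, there are nonlinear Hamiltonian systems for tensors of order three, with uniformly bounded $B$, $L$ and $r$, whose energy error is at least a fixed multiple of $(\vartheta/h^2)^{1/3}\vartheta\,t_n$.

Modified energies are a standard tool of geometric integration [9]. Ours are built from a complex-valued variant of the soft thresholding of singular values [3]. Soft thresholding is used within low-rank integrators in [2], whereas here the shrinkage appears only in the proof. Its properties are reduced to scalar inequalities by an argument of Andersson, Carlsson & Perfekt [1].

We write $\langle X,Y\rangle=\sum\overline{x_{ij}}\,y_{ij}$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms.

## 2 An energy bound that is independent of the number of steps

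### 2.1 The differential equation and the algorithm

Let $H$ be a real-valued, continuously differentiable function of a complex matrix $Y=Q+\mathrm iP$. We put $\nabla H=\nabla_QH+\mathrm i\nabla_PH$, so that the derivative of $H$ in the direction $X$ is $\operatorname{Re}\langle\nabla H,X\rangle$. As in [5, Section 3.5], the Hamiltonian system is integrated in the complex form
$$
\dot A=F(A),\qquad F=-\mathrm i\nabla H. \tag{1}
$$
The Schrödinger equation with a self-adjoint linear map $\mathbf H$ is the case $H=\frac12E$, where $E(Y)=\langle Y,\mathbf H[Y]\rangle$.

Let $t_k=kh$ and $\vartheta>0$. The step of [5] from $Y_{k-1}=USV^*$ to $Y_k$ reads as follows.

1. **Bases.** On $[t_{k-1},t_k]$, solve $\dot K=F(KV^*)V$ starting from $US$, and $\dot{\mathsf L}=F(U\mathsf L^*)^*U$ starting from $VS^*$. Let $\widehat U$ and $\widehat V$ be orthonormal bases of the ranges of $(K(t_k),U)$ and $(\mathsf L(t_k),V)$.
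2. **Galerkin step.** With the orthogonal projection $\mathrm P_kX=\widehat U\widehat U^*X\widehat V\widehat V^*$, solve
$$
\mathrm i\,\dot{\widehat Y}=\mathrm P_k\nabla H(\widehat Y),\qquad \widehat Y(t_{k-1})=Y_{k-1}, \tag{2}
$$
and put $\widehat Y_k=\widehat Y(t_k)$.
3. **Truncation.** Let $Y_k$ be the truncated singular value decomposition (SVD) of $\widehat Y_k$ of smallest rank with $\|\widehat Y_k-Y_k\|\le\vartheta$.

All differential equations in the substeps are taken to be solved exactly. Since the old bases are retained, $\mathrm P_kY_{k-1}=Y_{k-1}$. Since $\mathrm P_k$ is complex linear, $H$ is constant along (2).

We assume that
$$
\|\nabla H(Y)\|\le B,\qquad\|\nabla H(Y)-\nabla H(Z)\|\le L\|Y-Z\| \tag{3}
$$
on the whole space, or on a ball centred at $0$ that contains the solutions of (2). For a Schrödinger equation with $\|Y_0\|\le1$ this holds on the unit ball, with $B$ and $L$ equal to the operator norm of $\mathbf H$.

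### 2.2 A complex shrinkage of singular values

For a function $\varphi:[0,\infty)\to\mathbb C$ with $\varphi(0)=0$ and a matrix with SVD $Y=\sum_j\sigma_ju_jv_j^*$, let
$$
\varphi[Y]=\sum_j\varphi(\sigma_j)\,u_jv_j^*.
$$
This does not depend on the choice of the SVD. We regard complex numbers as $1\times1$ matrices, so that $\varphi[\omega\sigma]=\omega\varphi(\sigma)$ for $|\omega|=1$. The first lemma is a form of the argument in [1].

**Lemma 1.** *For any two matrices $Y,Z$ of equal size there are finitely many $\lambda_l\ge0$ and $y_l,z_l\in\mathbb C$ such that, for all functions $\varphi,\psi$ as above,*
$$
\bigl\langle\varphi[Y]-\varphi[Z],\,\psi[Y]-\psi[Z]\bigr\rangle=\sum_l\lambda_l\,\overline{\bigl(\varphi[y_l]-\varphi[z_l]\bigr)}\,\bigl(\psi[y_l]-\psi[z_l]\bigr).
$$

*Proof.* Take SVDs $Y=\sum_ia_iu_iv_i^*$ and $Z=\sum_jb_j\tilde u_j\tilde v_j^*$. Write $\langle u_iv_i^*,\tilde u_j\tilde v_j^*\rangle=c_{ij}\omega_{ij}$ with $|\omega_{ij}|=1$ and $c_{ij}=|u_i^*\tilde u_j|\,|\tilde v_j^*v_i|$. By the inequalities of Cauchy–Schwarz and Bessel, the row and column sums of $(c_{ij})$ are at most $1$.

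As pairs $(y_l,z_l)$ we take $(a_i,\omega_{ij}b_j)$ with weight $c_{ij}$, $(a_i,0)$ with weight $1-\sum_jc_{ij}$, and $(0,b_j)$ with weight $1-\sum_ic_{ij}$. Both sides then equal
$$
\sum_i\overline{\varphi(a_i)}\psi(a_i)+\sum_j\overline{\varphi(b_j)}\psi(b_j)-\sum_{i,j}c_{ij}\Bigl(\omega_{ij}\overline{\varphi(a_i)}\psi(b_j)+\overline{\omega_{ij}}\;\overline{\varphi(b_j)}\psi(a_i)\Bigr).\qquad\square
$$

From now on we fix the function
$$
\varphi(\sigma)=\sigma s^2+\mathrm i\sqrt2\,\vartheta s,\qquad s=s(\sigma)=\begin{cases}0,&\sigma\le\vartheta,\\1-\vartheta^2/\sigma^2,&\sigma>\vartheta,\end{cases}
$$
and put $\Phi_+(Y)=\varphi[Y]$ and $\Phi_-(Y)=\overline\varphi[Y]$. The imaginary part of $\varphi$ is there to produce the sign in (c) below.

**Lemma 2.** *For all $Y,Z$ and both signs,*

*(a) $\|\Phi_\pm(Y)\|\le\|Y\|$ and $\|\Phi_\pm(Y)-Y\|\le\sqrt{2\operatorname{rank}Y}\;\vartheta$,*

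*(b) $\|\Phi_\pm(Y)-\Phi_\pm(Z)\|\le3\|Y-Z\|$,*

*(c) $\pm\operatorname{Im}\langle Y-Z,\Phi_\pm(Y)-\Phi_\pm(Z)\rangle\ge0$.*

*Proof.* (a) For $\sigma\le\vartheta$ we have $\varphi(\sigma)=0$. For $\sigma>\vartheta$ we use $\vartheta^2=\sigma^2(1-s)$ and obtain
$$
|\varphi(\sigma)|^2=\sigma^2s^2(s^2-2s+2)\le\sigma^2s^2(2-s)^2\le\sigma^2,
$$
$$
|\varphi(\sigma)-\sigma|^2=\vartheta^2\bigl((1-s^2)(1+s)+2s^2\bigr)\le2\vartheta^2.
$$

By Lemma 1, it suffices to prove (b) and (c) for complex numbers. For these, $\Phi_-(y)=\overline{\Phi_+(\overline y)}$, so we need only consider $\Phi_+$.

(b) The map $\Phi_+:\mathbb C\to\mathbb C$ is continuous, vanishes on the disc of radius $\vartheta$, and is smooth outside it. There its derivative in the unit angular direction has modulus $|\varphi(\sigma)|/\sigma\le1$. Its radial derivative satisfies
$$
|\varphi'(\sigma)|^2=(4s-3s^2)^2+8(1-s)^3\le\tfrac{16}3s+8(1-s)\le8 .
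$$
Hence the Lipschitz constant is at most $\sqrt{1+8}=3$.

(c) By symmetry and rotation we may take $Y=a$ and $Z=\omega b$ with $a\ge b\ge0$ and $|\omega|=1$. Write $s_a=s(a)$, $q_a=\sqrt2\,\vartheta s_a$, and likewise for $b$. Then
$$
\operatorname{Im}\bigl((a-\overline\omega b)(\varphi(a)-\omega\varphi(b))\bigr)=aq_a+bq_b-\operatorname{Im}(\omega\zeta),
$$
where
$$
\zeta=a\varphi(b)-b\overline{\varphi(a)}=ab(s_b^2-s_a^2)+\mathrm i(aq_b+bq_a).
$$
It remains to show that $|\zeta|\le aq_a+bq_b$. We have
$$
(aq_a+bq_b)^2-|\zeta|^2=(s_a^2-s_b^2)\Bigl(2\vartheta^2(a^2-b^2)-a^2b^2(s_a^2-s_b^2)\Bigr).
$$
This is nonnegative for $b=0$. It is also nonnegative for $b>0$, because
$$
0\le s_a^2-s_b^2\le2(s_a-s_b)\le2\vartheta^2(b^{-2}-a^{-2}).\qquad\square
$$

### 2.3 The energy bound

**Theorem 1 (Energy error for matrices).** *Assume (3), and let $Y_0,\dots,Y_n$ have rank at most $r$. Then, for every stepsize and every tolerance,*
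$$
|H(Y_n)-H(Y_0)|\le(3+6Lt_n)\,B\sqrt r\,\vartheta .
$$

*Proof.* We follow the modified energies $H\circ\Phi_\pm$. The truncation removes only singular values that are at most $\vartheta$, and $\varphi$ vanishes on these. Therefore
$$
\Phi_\pm(\widehat Y_k)=\Phi_\pm(Y_k). \tag{4}
$$

Along the solution of (2), let $X(t)=\Phi_\pm(\widehat Y(t))$. By Lemma 2, this curve is Lipschitz continuous and stays in the set where (3) holds. As $\widehat Y(t)$ has rank at most $2r$, the lemma also yields, for almost every $t$,
$$
\|X-\widehat Y\|\le2\sqrt r\,\vartheta,\qquad\|\dot X\|\le3B,\qquad\pm\operatorname{Im}\langle\dot{\widehat Y},\dot X\rangle\ge0 .
$$
The column and row spaces of $X(t)$ lie in those of $\widehat Y(t)$, so $\mathrm P_k\dot X=\dot X$. With (2) this gives
$$
\operatorname{Re}\langle\nabla H(\widehat Y),\dot X\rangle=\operatorname{Re}\langle\mathrm i\dot{\widehat Y},\dot X\rangle=\operatorname{Im}\langle\dot{\widehat Y},\dot X\rangle,
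$$
and hence
$$
\pm\frac d{dt}H(X)=\pm\operatorname{Im}\langle\dot{\widehat Y},\dot X\rangle\pm\operatorname{Re}\langle\nabla H(X)-\nabla H(\widehat Y),\dot X\rangle\ge-6LB\sqrt r\,\vartheta .
$$
We integrate over each step. By (4) the results telescope to
$$
\pm\bigl(H(\Phi_\pm(Y_n))-H(\Phi_\pm(Y_0))\bigr)\ge-6LB\sqrt r\,\vartheta\,t_n .
$$
Finally, $|H(\Phi_\pm(Y_k))-H(Y_k)|\le B\sqrt{2r}\,\vartheta$ for $k=0$ and $k=n$. Since $2\sqrt2\le3$, the two signs together give the result. $\square$

Summing the per-step estimate of [5] gives $nB\vartheta$. Theorem 1 replaces $n$ by $(3+6Lt_n)\sqrt r$, which stays bounded as $h\to0$ if the ranks do. It gives no improvement in the stiff regime $hL\ge1$.

The error of the solution does grow like $n\vartheta$ under the same assumptions. To see this, take
$$
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathbf H[Y]=JY+YJ+\theta JYJ,\qquad Y_0=A(0)=e_1e_1^\top,
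$$
with $0<\theta\le1$, $h\le\frac12$ and $\vartheta=\theta h$. With $W_t=e^{-\mathrm itJ}$, the solution is
$$
A(t)=W_t\bigl(\cos(\theta t)\,e_1e_1^\top-\mathrm i\sin(\theta t)\,e_2e_2^\top\bigr)W_t .
$$
In the first step $K(h)=W_he_1$ and $\mathsf L(h)=W_h^*e_1$. The augmented bases therefore span $\mathbb C^2$, and the truncation removes the second term of $A(h)$. Since $\mathbf H$ commutes with $Y\mapsto W_tYW_t$, the later steps behave in the same way. For $t_n\le1$ we obtain $Y_n=\cos^n(\theta h)\,W_{t_n}e_1e_1^\top W_{t_n}$, and so $\|Y_n-A(t_n)\|\ge\sin(n\vartheta)$.

### 2.4 Further consequences of the proof

The proof uses only that the augmented bases contain the old ones and have at most $2r$ columns, and that each discarded singular value is at most $\vartheta$.

*Larger bases.* For bases with at most $\widehat r$ columns that contain the old ones, Theorem 1 holds with the factor $6$ replaced by $3\sqrt{2\widehat r/r}$. This covers the augmented Galerkin integrators of [4, 10].

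*Inexact substeps.* The accuracy of $K$ and $\mathsf L$ plays no role. Suppose each $\widehat Y_k$ is computed with an error of at most $\eta$, within the set where (3) holds. By Lemma 2(b), the bound then increases by at most $3Bn\eta$.

*Fixed rank.* If $Y_0$ has rank at most $r$ and each $\widehat Y_k$ is truncated to rank $r$, then $\|\widehat Y_k-Y_k\|\le\|\widehat Y_k-Y_{k-1}\|\le Bh$. The proof applies with $\vartheta=Bh$ and gives
$$
|H(Y_n)-H(Y_0)|\le(3+6Lt_n)\,B^2\sqrt r\,h .
$$
The energy thus converges with order one, however small the singular values are and however poorly rank $r$ approximates the solution.

*Gradient systems.* Let $F=-\nabla f$ on real matrices, where $f$ satisfies (3). Put $X=\psi[\widehat Y]$ with $\psi(\sigma)=\max(\sigma-\vartheta,0)$. This is the proximal map of $\vartheta\|\cdot\|_*$ [3], which is firmly nonexpansive, so that $\langle\dot{\widehat Y},\dot X\rangle\ge\|\dot X\|^2$. As above,
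$$
\frac d{dt}f(X)\le-\|\dot X\|^2+L\sqrt{2r}\,\vartheta\,\|\dot X\|\le\tfrac12L^2r\vartheta^2,
$$
and therefore
$$
f(Y_n)\le f(Y_0)+2B\sqrt r\,\vartheta+\tfrac12L^2r\vartheta^2t_n .
$$

## 3 Schrödinger equations that attain the bound

For a Schrödinger equation in which $\mathbf H$ and $Y_0$ have norm $1$, Theorem 1 gives
$$
|E(Y_n)-E(Y_0)|\le13\sqrt r\,\vartheta\,t_n\qquad\text{for }t_n\ge2\pi .
$$
To show that this drift occurs, we construct a $2\times2$ system that is truncated once per period and loses energy each time. We then run many copies with staggered phases, so that each copy has the whole tolerance available when its turn comes.

### 3.1 A single block

We identify the complex symmetric $2\times2$ matrices isometrically with $\mathbb C^3$ by
$$
x=(x_0,x_1,x_2)^\top\ \longleftrightarrow\ \begin{pmatrix}x_0&x_1/\sqrt2\\x_1/\sqrt2&\mathrm ix_2\end{pmatrix},
$$
and denote the three unit vectors by $f_0,f_1,f_2$. With $a=\frac13(2,2,1)^\top$ and $0\le\alpha\le1$, let
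$$
\mathbf H_\alpha[x]=\mathrm i\,a\times x+\alpha\langle a,x\rangle\,a,
$$
and let $\mathbf H_\alpha$ vanish on skew-symmetric matrices. This map is self-adjoint with eigenvalues $\pm1,\alpha,0$. We write $E_\alpha$ for its energy.

The two terms of $\mathbf H_\alpha$ commute, and $e^{-\mathrm it\mathbf H_0}$ acts on $\mathbb C^3$ as the rotation about $a$ by the angle $t$. We note that
$$
\mathbf H_0[f_0]=\tfrac{\mathrm i}3f_1-\tfrac{2\mathrm i}3f_2 . \tag{5}
$$

**Lemma 3.** *There are constants $\delta\in(0,\frac12]$ and $\kappa>0$ with the following properties. Let $0\le\alpha\le\delta$, and let $X\in\mathbb C^{2\times2}$ have rank one, with $\|X\|\le1$ and $\|X-f_0\|\le\delta$.*

*(a) For $0\le t\le2\pi$, the smaller singular value of $e^{-\mathrm it\mathbf H_\alpha}X$ is at least $\kappa\min(t,2\pi-t)-2\pi\alpha$.*

*(b) In a step from $X$ with $0<h\le\delta$, both augmented bases span $\mathbb C^2$.*

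*(c) The best rank-one approximation $X^+$ of $Z=e^{-2\pi\mathrm i\mathbf H_\alpha}X$ satisfies*
$$
\|Z-X^+\|\le\|Z-X\|\le2\pi\alpha,\qquad E_\alpha(X^+)\le E_\alpha(X)-\alpha .
$$

*Proof.* (a) The function $D_X(t)=\det(e^{-\mathrm it\mathbf H_0}X)$ is $2\pi$-periodic and vanishes at $t=0$. For $X=f_0$, the orbit $x(t)$ is the real circle $\|x\|=1$, $\langle a,x\rangle=\frac23$, and
$$
D_{f_0}=\mathrm ix_0x_2-\tfrac12x_1^2 .
$$
A zero requires $x_1=0$ and $x_0x_2=0$, and the only such point on the circle is $f_0$. Moreover, $D_{f_0}'(0)=-2\mathrm i/3$ by (5). So the function
$$
D_X(t)/t=\int_0^1D_X'(\tau t)\,d\tau,
$$
which is continuous in $(t,X)$, has no zero for $X=f_0$ and $|t|\le\pi$. For small $\delta$, its modulus is therefore at least some $\kappa>0$ for all admissible $X$ and $|t|\le\pi$.

As $\|X\|\le1$, the smaller singular value of $e^{-\mathrm it\mathbf H_0}X$ is at least $|D_X(t)|$. Replacing $\mathbf H_0$ by $\mathbf H_\alpha$ changes this matrix by at most $2\pi\alpha$.

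(b) For $X=\sigma uv^*$ we have, uniformly in $X$ and $\alpha$,
$$
K(h)=\sigma u-\mathrm ih\,\mathbf H_\alpha[X]v+O(h^2),\qquad\mathsf L(h)=\sigma v+\mathrm ih\,\mathbf H_\alpha[X]^*u+O(h^2).
$$
By (5), both off-diagonal entries of $\mathbf H_0[f_0]$ are nonzero. So for small $\delta$, $K(h)$ is not a multiple of $u$, and $\mathsf L(h)$ is not a multiple of $v$.

(c) We have $Z-X=(e^{-2\pi\mathrm i\alpha}-1)\langle a,X\rangle a$, and $X$ has rank one. This gives the norm bounds.

Near $f_0$, the best rank-one approximation is a smooth map. Its derivative at $X=\sigma uv^*$ is the orthogonal projection onto the tangent space of the rank-one matrices. Hence
$$
R:=Z-X^+=(I-uu^*)(Z-X)(I-vv^*)+O(\alpha^2)=-\tfrac{4\pi}9\mathrm i\alpha f_2+O(\delta\alpha).
$$
We have $E_\alpha(Z)=E_\alpha(X)$ and $\mathbf H_\alpha[Z]=\mathbf H_0[f_0]+O(\delta)$. With (5) we obtain
$$
E_\alpha(X^+)-E_\alpha(X)=-2\operatorname{Re}\langle R,\mathbf H_\alpha[Z]\rangle+E_\alpha(R)=-\tfrac{16\pi}{27}\alpha+O(\delta\alpha).
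$$
Since $16\pi/27>1$, this is at most $-\alpha$ for small $\delta$. $\square$

### 3.2 The lower bound

**Theorem 2 (Sharpness).** *There is an absolute constant $c>0$ with the following property. Let $r\ge2$ be even, let $h=2\pi/N\le c$ with an integer $N\ge r$, and let $0<\vartheta\le ch/\sqrt r$. Then there are a self-adjoint map $\mathbf H$ on $\mathbb C^{r\times r}$ and an initial value $Y_0$, both of norm $1$, such that the rank-adaptive integrator gives*
$$
E(Y_0)-E(Y_n)\ge\tfrac1{56}\sqrt r\,\vartheta\,t_n,\qquad0\le1-\|Y_n\|^2\le\sqrt r\,\vartheta,
$$
*whenever $t_n$ is a multiple of $2\pi$ with $\sqrt r\,\vartheta\,t_n\le c$.*

*Proof.* Let $c=\min(\delta,\kappa/3,1/13)$, $m=r/2$ and $\alpha=\sqrt m\,\vartheta/(2\pi)$. Then $2\pi\alpha\le ch\le c^2$ and
$$
\kappa h-2\pi\alpha>2\pi\alpha=\sqrt m\,\vartheta . \tag{6}
$$
Let $\mathbf H$ act as $\mathbf H_\alpha$ on each of the $m$ diagonal $2\times2$ blocks, and as zero on all other blocks.

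Write $t_n=2\pi M$, and define $X_0=f_0$ and $X_{l+1}=X_l^+$. By induction, Lemma 3(c) gives $\|X_l\|\le1$ and
$$
\|X_l-f_0\|\le4\pi\alpha l\le\sqrt r\,\vartheta\,t_n\le\delta\qquad(0\le l\le M).
$$
So the lemma applies to all these matrices. For $j=lN+\rho$ with $0\le\rho<N$, put $Z_j=e^{-\mathrm i\rho h\mathbf H_\alpha}X_l$. By Lemma 3(a) and (6), both singular values of $Z_j$ exceed $\sqrt m\,\vartheta$ unless $N$ divides $j$.

We take the case $k=0$ of the following formula as the definition of $Y_0$, and claim that
$$
Y_k=m^{-1/2}\operatorname{diag}(Z_k,\dots,Z_{k+m-1}),\qquad0\le k\le n. \tag{7}
$$
Suppose that (7) holds for $k-1$. The projections $UU^*$ and $VV^*$ are block diagonal, so the equations for $KV^*$ and $U\mathsf L^*$ decouple into blocks. Each block of $Y_{k-1}$ is either invertible or a multiple of some $X_l$. By Lemma 3(b), the augmented bases span $\mathbb C^r$, and the Galerkin step is the exact flow.

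The blocks of $\widehat Y_k$ are thus $m^{-1/2}e^{-\mathrm ih\mathbf H_\alpha}Z_{j-1}$ for $k\le j<k+m$. There are two cases.

- If $N$ does not divide $j$, the block equals $m^{-1/2}Z_j$, and both its singular values exceed $\vartheta$.
- For at most one index we have $j=(l+1)N$. That block is $m^{-1/2}e^{-2\pi\mathrm i\mathbf H_\alpha}X_l$. By Lemma 3(c) its smaller singular value is at most $\vartheta$. Its larger one is $m^{-1/2}\|X_{l+1}\|\ge\frac12m^{-1/2}>\vartheta$.

The truncation removes exactly the smaller singular value in the second case. This proves (7).

Since $m\le N$, (7) gives $E(Y_0)=E_\alpha(X_0)$ and $E(Y_n)=E_\alpha(X_M)$. By Lemma 3(c),
$$
E(Y_0)-E(Y_n)\ge M\alpha=\frac{\sqrt r\,\vartheta\,t_n}{4\sqrt2\,\pi^2}\ge\frac{\sqrt r\,\vartheta\,t_n}{56}.
$$
In the same way, $0\le1-\|Y_n\|^2=1-\|X_M\|^2\le M(2\pi\alpha)^2\le\sqrt r\,\vartheta$. $\square$

At the last admissible time the energy has changed by at least an absolute constant, while the squared norm is still within $\sqrt r\,\vartheta$ of $1$. A nearly constant norm therefore does not imply a nearly constant energy.

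All Galerkin steps in the example are exact flows, so larger bases cannot reduce the drift. Padding with zeros gives the same example for matrices of any larger size.

## 4 The rank-adaptive Tucker tensor integrator

### 4.1 The algorithm

We now consider (1) for complex tensors of order $d$. The step of [5, Section 4] from $Y_{k-1}$ to $Y_k$ reads as follows.

1. **Bases.** For each mode $i$, project (1) orthogonally onto the tensors whose $i$th matricization has its row space in that of $Y_{k-1}$. Solve this equation on $[t_{k-1},t_k]$, starting from $Y_{k-1}$. Let $\widehat U_i$ be an orthonormal basis of the sum of the mode-$i$ column spaces of the result and of $Y_{k-1}$.
2. **Galerkin step.** Solve (2), where $\mathrm P_k$ is now the orthogonal projection onto the tensor product of the ranges of the $\widehat U_i$.
3. **Truncation.** Put $Y_k^{(0)}=\widehat Y_k$. For $i=1,\dots,d$, obtain $Y_k^{(i)}$ by truncating the SVD of the $i$th matricization of $Y_k^{(i-1)}$ to the tolerance $\vartheta/d$. Put $Y_k=Y_k^{(d)}$.

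A truncation in one mode is in general not an SVD truncation in the other modes, so the proof of Theorem 1 does not apply.

### 4.2 An upper bound

**Theorem 3 (Energy error for tensors).** *Assume (3) and $hL\le1$, and let all mode ranks of $Y_0,\dots,Y_n$ be at most $r$. Then*
$$
|H(Y_n)-H(Y_0)|\le\Bigl(3(1+Lt_n)B\sqrt r+9\,r\,t_n\,\frac{\vartheta}{h^2}\Bigr)\vartheta .
$$

*Proof.* Let $R_k^{(i)}=Y_k^{(i-1)}-Y_k^{(i)}$ and $R_k=\sum_iR_k^{(i)}=\widehat Y_k-Y_k$. The $i$th truncation applies an orthogonal projection to the $i$th index, and these projections commute. In the $i$th matricization we therefore have
$$
Y_k^*R_k^{(i)}=0,\qquad Y_k^{(i)}\bigl(R_k^{(i)}\bigr)^*=0, \tag{8}
$$
where the second identity comes from the SVD. In particular, $\langle R_k,Y_k\rangle=0$.

(a) *One step.* Let $G_k$ be the mean value of $\nabla H(\widehat Y(t))$ over the $k$th step, and let $\lambda=L(Bh+\vartheta)$. Then
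$$
Y_k-Y_{k-1}=-\mathrm ih\,\mathrm P_kG_k-R_k,\qquad\|G_k\|\le B,\qquad\|G_{k+1}-G_k\|\le\lambda . \tag{9}
$$
Since $\mathrm P_kR_k=R_k$, the first relation gives $h\operatorname{Re}\langle R_k,G_k\rangle=\operatorname{Im}\langle R_k,Y_{k-1}\rangle$. On the segment from $\widehat Y_k$ to $Y_k$, the gradient differs from $G_k$ by at most $\lambda$. With $H(\widehat Y_k)=H(Y_{k-1})$ we find
$$
|H(Y_k)-H(Y_{k-1})|\le\frac1h\sum_{i=1}^d\bigl|\langle R_k^{(i)},Y_{k-1}\rangle\bigr|+\lambda\vartheta . \tag{10}
$$

(b) *A test matrix.* We fix $i$ and identify tensors with their $i$th matricizations. Let
$$
M_k=(Y_k^*Y_k+\vartheta^2I)^{1/2},\qquad W_k=Y_kM_k^{-1},\qquad N_k=(d/\vartheta)\,R_k^{(i)} .
$$
The matrix $W_k$ has the same column and row spaces as $Y_k$. Its singular values are $\sigma/\sqrt{\sigma^2+\vartheta^2}$, where $\sigma$ runs through those of $Y_k$. Hence
$$
\|W_k\|_2\le1,\qquad\|W_k\|\le\sqrt r,\qquad\|Y_k\|_*\le\langle W_k,Y_k\rangle+r\vartheta . \tag{11}
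$$
We have $\|N_k\|_2\le1$, and (8) gives $\|Y_kN_k^*\|_2\le\|Y_k-Y_k^{(i)}\|\le\vartheta$. It follows that $\|N_kM_k\|_2^2=\|N_kM_k^2N_k^*\|_2\le2\vartheta^2$.

For $|\omega|=1$ and every vector $x$, the first identity in (8) now yields
$$
\bigl\|(W_k+\omega N_k/\sqrt2)M_kx\bigr\|^2=\|Y_kx\|^2+\tfrac12\|N_kM_kx\|^2\le\|M_kx\|^2 .
$$
So $W_k+\omega N_k/\sqrt2$ has spectral norm at most $1$. Pairing it with $Y_{k-1}$ and maximizing over $\omega$, we obtain
$$
|\langle N_k,Y_{k-1}\rangle|/\sqrt2\le\|Y_{k-1}\|_*-\operatorname{Re}\langle W_k,Y_{k-1}\rangle .
$$

(c) *Summation.* To the right-hand side we add $\|Y_k\|_*-\operatorname{Re}\langle W_{k-1},Y_k\rangle\ge0$. Both $W_{k-1}$ and $W_k$ lie in the range of $\mathrm P_k$. Using (11) and then (9), we get
$$
\begin{aligned}
|\langle N_k,Y_{k-1}\rangle|/\sqrt2&\le\operatorname{Re}\langle W_k-W_{k-1},Y_k-Y_{k-1}\rangle+2r\vartheta\\
&\le h\operatorname{Re}\langle W_k-W_{k-1},-\mathrm iG_k\rangle+4r\vartheta .
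\end{aligned}
$$
Summation by parts, with (9) and (11), gives
$$
\sum_{k=1}^n\bigl|\langle R_k^{(i)},Y_{k-1}\rangle\bigr|\le\frac{\sqrt2\,\vartheta}d\Bigl(h\sqrt r\,(2B+n\lambda)+4nr\vartheta\Bigr).
$$
Inserting this in (10) bounds the energy error by $3\sqrt r\,\vartheta(B+n\lambda)+6nr\vartheta^2/h$. The result follows from $n\lambda\le LBt_n+n\vartheta/h$ and $n/h=t_n/h^2$. $\square$

### 4.3 Failure of the matrix bound for larger tolerances

For $\vartheta=O(h^2)$, Theorem 3 is independent of the number of steps. This restriction on the tolerance cannot be relaxed.

**Theorem 4 (Lower bound for tensors).** *There is an absolute constant $C$ with the following property. For all $h,\vartheta>0$ with $Ch^2\le\vartheta\le h$, there are an initial value $Y_0\in\mathbb C^{3\times3\times3}$ and a smooth function $H$, satisfying (3) on the whole space with $B=L=C$, such that every $Y_n$ has multilinear rank $(2,2,2)$ and*
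$$
H(Y_n)-H(Y_0)\ge\frac1{35}\Bigl(\frac{\vartheta}{h^2}\Bigr)^{1/3}\vartheta\,t_n\qquad\text{for all }n\ge0 .
$$

*Proof.* We first prescribe the numerical solution and the discarded parts, and then construct a Hamiltonian that produces them. Let
$$
\eta=\vartheta/5,\qquad\mu=(\eta/h^2)^{1/3},\qquad\sigma=\mu\eta,\qquad\nu=1/(\mu^2h).
$$
By taking $C$ large, we make $\mu$ larger than any absolute constant needed below. All $O$-terms have absolute constants. We will use the relations
$$
\sigma=\nu^{-2},\qquad\nu\eta=\mu h,\qquad\nu h=\mu^{-2},\qquad\eta\le h,\qquad\mu\le\nu . \tag{12}
$$

(a) *The prescribed motion.* Consider the two moving orthonormal bases of $\mathbb C^2$ given by
$$
p=\frac1{\sqrt2}\binom1{e^{\mathrm i\nu t}},\quad q=\frac1{\sqrt2}\binom1{-e^{\mathrm i\nu t}}\qquad\text{and}\qquad u=\binom{\cos t}{\sin t},\quad v=\binom{-\sin t}{\cos t},
$$
and the $2\times2\times2$ tensors
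$$
X(t)=\sigma\,p\otimes u\otimes u,\qquad R(t)=-\frac\eta\mu\,q\otimes u\otimes u+\eta\,(p+q)\otimes v\otimes v .
$$
Their sum is
$$
X+R=\eta\,p\otimes(\mu\,u\otimes u+v\otimes v)+\eta\,q\otimes(-\mu^{-1}u\otimes u+v\otimes v).
$$
The two expressions in brackets are orthogonal. So the singular values in mode 1 are $\eta\sqrt{\mu^2+1}>\vartheta/3$ and $\eta\sqrt{1+\mu^{-2}}<\vartheta/3$, and the first truncation removes the term with $q$. What remains has the singular values $\sigma>\vartheta/3$ and $\eta<\vartheta/3$ in mode 2. The second truncation thus leaves $X$, which the third does not change. Hence $X+R$ is truncated to $X$.

(b) *The force.* The function $R(t)$ is a trigonometric polynomial. Its coefficients at the frequencies $0,\pm2$ are $O(\eta)=O(h)$. Since $p+q$ is constant, those at the remaining frequencies $\nu,\nu\pm2$ are $O(\eta/\mu)=O(h/\nu)$.

Define $\widetilde R$ by multiplying the coefficient at each frequency $\omega$ by
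$$
\frac{\mathrm i\omega}{1-e^{-\mathrm i\omega h}}=\frac1h+O(|\omega|),
$$
which is read as $1/h$ for $\omega=0$. Then $\int_{t-h}^t\widetilde R=R(t)$ and $\widetilde R=R/h+O(h)$. The function $G=\dot X+\widetilde R$ therefore satisfies
$$
X(t-h)+\int_{t-h}^tG(\tau)\,d\tau=X(t)+R(t). \tag{13}
$$
By (12) it has the form
$$
G(t)=G_0(t)+\nu^{-1}e^{\mathrm i\nu t}G_1(t),
$$
where $G_0$ and $G_1$ are trigonometric polynomials with frequencies $0,\pm2$ and coefficients $O(1)$.

(c) *The Hamiltonian.* For $Y\in\mathbb C^{3\times3\times3}$ with indices in $\{0,1,2\}$, let $z=y_{000}$ and $x=\operatorname{Re}z$. Let $Z$ be the block with all indices in $\{1,2\}$. We write $Y=z\oplus Z$ if the other entries vanish.

Fix a smooth, compactly supported map $\chi$ of $\mathbb C^{2\times2\times2}$ into itself that is the identity on the unit ball, and set
$$
H(Y)=\operatorname{Im}z+\operatorname{Re}\langle\mathrm iG_0(x),\chi(Z)\rangle+\nu^{-2}\operatorname{Re}\langle\mathrm ie^{\mathrm i\nu x}G_1(x),\chi(\nu Z)\rangle .
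$$
Each differentiation of the last term costs at most a factor $O(\nu)$. So the first and second derivatives of $H$ are $O(1)$ everywhere, which gives (3).

For $\|Z\|<1/\nu$ we have $H=\operatorname{Im}z+\operatorname{Re}\langle\mathrm iG(x),Z\rangle$. There, (1) implies
$$
\dot x=1,\qquad\dot Z=G(x),
$$
and the entries outside $z$ and $Z$ do not move. The variable $x$ serves as a clock.

(d) *The numerical solution.* Let $x_k=1+t_k$ and $Y_0=1\oplus X(1)$. We show by induction that
$$
Y_k=z_k\oplus X(x_k),\qquad\operatorname{Re}z_k=x_k .
$$
Assume this for $k-1$. The projections in the basis steps preserve the form $z\oplus Z$ and do not alter $z$, so $\dot x=1$ holds in these steps as well. Both in the basis steps and along the exact flow,
$$
\|Z\|\le\sigma+h\max\|G\|=O\bigl(1/(\mu\nu)\bigr)<1/\nu .
$$
By (13), the basis step in mode $i$ contributes the vector $w_i\in\mathbb C^2$ obtained by contracting $(X+R)(x_k)$ with the unit factors of $X(x_{k-1})$ in the other two modes. We write $p,q,u,v$ for values at $x_k$ and $p_-,u_-$ for values at $x_{k-1}$. Since $u_-=\cos h\;u-\sin h\;v$ and $\langle p_-,p+q\rangle=1$, we find
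$$
w_1=\cos^2\!h\,\Bigl(\sigma p-\frac\eta\mu q\Bigr)+\eta\sin^2\!h\,(p+q),\qquad w_2=w_3=\beta\cos h\;u-\eta\sin h\;v,
$$
where $\beta=\langle p_-,\sigma p-\eta q/\mu\rangle$.

The ratio of the second to the first component of $w_1$ has argument $\nu x_k$. For $p_-$ this argument is $\nu x_k-\mu^{-2}$. So $w_1$ and $p_-$ are linearly independent. The vectors $w_2$ and $u_-$ are linearly independent because
$$
|\beta|\ge\eta\bigl(\mu\cos(\nu h/2)-1/\mu\bigr)>\eta .
$$
All three augmented bases therefore span $\mathbb C^3$, and the Galerkin step is the exact flow.

By (13) we obtain $\widehat Y_k=z_k\oplus(X+R)(x_k)$ with $\operatorname{Re}z_k=x_k$. The additional singular value $|z_k|\ge1$ is retained in every mode, and so (a) completes the induction.

(e) *The energy.* The energy changes only in the truncation. With all functions evaluated at $x_k$,
$$
H(Y_k)-H(Y_{k-1})=-\operatorname{Re}\langle\mathrm iG,R\rangle=\operatorname{Im}\langle R,\dot X\rangle+\operatorname{Im}\langle R,\widetilde R-R/h\rangle .
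$$
The last term is $O(\eta h)$ by (b). From $\dot p=\frac{\mathrm i\nu}2(p-q)$, $\dot u=v$ and (12) we get
$$
\langle R,\dot X\rangle=\tfrac{\mathrm i}2\nu\eta^2=\tfrac{\mathrm i}2\mu\eta h .
$$
For large $\mu$, each step thus increases $H$ by at least $\mu\eta h/4$. Since $4\cdot5^{4/3}<35$, summing over the steps gives the stated bound. $\square$

For $\vartheta=h$ and $t_n=1$, the drift in Theorem 4 is at least $n^{1/3}\vartheta/35$. For matrices with the same $B$, $L$ and $r$, it is $O(\vartheta)$ by Theorem 1.

Theorems 3 and 4 together determine the threshold for $d=3$ and tolerances $\vartheta\le h$. An estimate $|H(Y_n)-H(Y_0)|\le C(B,L,r,T)\,\vartheta$ for $t_n\le T$ holds for all such problems as $h\to0$ if and only if $\vartheta=O(h^2)$.

Above this threshold our bounds do not match: we have shown only that the worst-case exponent of $\vartheta/h^2$ lies between $1/3$ and $1$. The system in Theorem 4 is nonlinear, and we do not know whether linear tensor Schrödinger equations admit a similar example.
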